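# THE VISCOSITY ITERATION FOR PSEUDOCONTRACTIONS ON UNBOUNDED SETS: LOWER BOUNDS AND THE ROLE OF DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $K$ be a closed convex, possibly unbounded, subset of a real Banach space $E$, let $T:K\to K$ be a Lipschitz pseudocontraction with minimal displacement $d(T)$, and let $f:K\to K$ be a contraction with constant $\alpha\in(0,1)$. We study the least $\Gamma$ such that the iteration $z_{n+1}=\mu_n(\alpha_nTz_n+(1-\alpha_n)z_n)+(1-\mu_n)f(z_n)$ always satisfies $\limsup\|z_n-Tz_n\|\le\Gamma\,d(T)$. Under Udomene's conditions on the parameters, $\Gamma$ is exactly the modulus of squareness of $E$ at $\alpha$, which is $\xi=(1-\alpha^2)^{-1/2}$ in Hilbert spaces of dimension at least two. What other parameters can gain depends on the dimension. In the Euclidean plane, suitable parameters give $\Gamma=1$. In Euclidean spaces of finite dimension at least three, all parameter sequences have $\Gamma\ge\sqrt{(1+\xi)/2}$, and one choice has $\Gamma<2\sqrt\xi$. In infinite-dimensional Hilbert space, all parameters satisfying a regularity condition, including these two choices, have $\Gamma\ge c_0\xi$ with an absolute constant $c_0>0$.

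## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$, and $0<\alpha<1$. A map $T:K\to K$ is a *pseudocontraction* if, for any distinct $x,y\in K$, some $j\in E^*$ satisfies
$$\|j\|=1,\qquad j(y-x)=\|y-x\|,\qquad j(Ty-Tx)\le\|y-x\| \tag{1.1}$$
(see Kato [5]). Its *minimal displacement* is $d(T)=\inf_{x\in K}\|x-Tx\|$. An *$\alpha$-contraction* is a map $f:K\to K$ with Lipschitz constant at most $\alpha$.

Udomene [13] combined the scheme of Schu [12] (see also Bruck [4]) with the viscosity method of Moudafi [7]. For parameters $\alpha_n,\mu_n\in(0,1)$, his iteration is
$$z_1\in K,\qquad z_{n+1}=\mu_n\big(\alpha_nTz_n+(1-\alpha_n)z_n\big)+(1-\mu_n)f(z_n). \tag{1.2}$$
He obtained the following two results in arbitrary Banach spaces.

**Theorem 1.1** [13, Theorem 3.1]. *Let $K$ be bounded, $T$ a Lipschitz pseudocontraction and $f$ an $\alpha$-contraction. Suppose that $\alpha_n\downarrow0$, $\mu_n\to1$, $\sum(1-\mu_n)=\infty$, and that*
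$$\frac{1-\mu_n}{\alpha_n},\qquad\frac{\alpha_n^2}{1-\mu_n},\qquad\frac{|\mu_n-\mu_{n-1}|}{(1-\mu_n)^2},\qquad\frac{\alpha_{n-1}-\alpha_n}{\alpha_{n-1}(1-\mu_n)}$$
*all tend to zero. Then $\|z_n-Tz_n\|\to0$.*

The statement in [13] is for uniformly continuous $T$. However, it has a standing assumption that $\|Tx-Ty\|\le\phi(\|x-y\|)$ with $\phi(t)/t$ bounded on $(0,1)$, and on a convex set this makes $T$ Lipschitz.

**Theorem 1.2** [13, Lemma 2.3 and Proposition 2.4(iv)]. *Let $T$ be a continuous pseudocontraction and $f$ an $\alpha$-contraction. For each $t\in[0,1)$ there is a unique $x_t\in K$ with $x_t=tTx_t+(1-t)f(x_t)$, and*
$$\|x_t-Tx_t\|\le\frac{1+\alpha}{1-\alpha}\|x_s-Tx_s\|\qquad(0\le s\le t<1). \tag{1.3}$$

Remark 3.5(A) of [13] suggests dropping the boundedness of $K$. Translations show that the conclusion must then change: the most one can ask is $\|z_n-Tz_n\|\to d(T)$.

For nonexpansive maps in Hilbert space, the study of this situation goes back to Pazy [9]. Park and Ryu [8] showed that Halpern's iteration, in which $f$ is constant, does reach $d(T)$ there. Bravo, Cominetti and Lee [2] treat Halpern's iteration for Lipschitz maps, including maps without fixed points. The rate of Sabach and Shtern [11] allows nonconstant $f$ but assumes a fixed point. We know of no earlier bound for (1.2) in terms of $d(T)$.

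For given parameters, let $\Gamma_E\in[1,\infty]$ be the least constant such that
$$\limsup_{n\to\infty}\|z_n-Tz_n\|\le\Gamma_E\,d(T)$$
for every $K\subset E$, Lipschitz pseudocontraction $T$, $\alpha$-contraction $f$ and starting point $z_1$. We set $\Gamma_E=\infty$ if no finite constant works. Put
$$h_n=\mu_n\alpha_n,\qquad b_n=1-\mu_n,\qquad\theta_n=b_n/h_n,\qquad\eta=1-\alpha^2,\qquad\xi=\eta^{-1/2}.$$
Call the parameters *regular with index* $\ell\in[0,\infty]$ if
$$\sum b_n=\infty,\qquad\theta_n\to0,\qquad\frac{h_n}{\theta_n}\to0,\qquad\frac{\theta_n/\theta_{n+1}-1}{b_n}\to\ell. \tag{1.4}$$
The parameters of Theorem 1.1 are regular with index $0$, because its last two conditions make $b_n/b_{n+1}$ and $h_{n+1}/h_n$ equal to $1+o(b_n)$. All power laws satisfying the first three conditions of (1.4) are regular.

Our aim is to determine how small $\Gamma_E$ can be made. For index $0$ we compute it in every Banach space (Theorem 3.1), and we show that the same number is the best constant in (1.3). For Hilbert spaces we then optimize over the parameters (Theorems 3.2–3.4):

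| Dimension | Lower bound for $\Gamma$ | Achieved by regular parameters |
|---|---|---|
| $2$ | $1$ | $1$ |
| $3\le N<\infty$ | $\sqrt{(1+\xi)/2}$, for all parameters | at most $(1+2^{-1/2})\sqrt\xi$ |
| $\infty$ | $c_0\xi$, for all regular parameters | $\xi$ |

In particular, the finite-dimensional upper bound does not depend on the dimension, and yet it fails in $\ell_2$ when $\alpha$ is close to $1$.

## 2. Preliminaries

Write $A=I-T$, $B=I-f$ and $G_n=A+\theta_nB$, so that (1.2) reads $z_{n+1}=z_n-h_nG_nz_n$. Any positive $h_n,b_n$ with $h_n+b_n<1$ arise from parameters in $(0,1)$. For regular parameters, $h_n\to0$, $b_n\to0$, $\sum h_n=\infty$ and $h_n^2=o(b_n)$. For a curve $z$ and times $t,t'$, we write $\Delta z=z(t)-z(t')$.

The *modulus of squareness* [1] is
$$\xi_E(\alpha)=\sup\left\{\frac{\|x-z\|}{\|x\|-1}:\ \|y\|\le\alpha,\ \|x\|>1,\ z\in[x,y],\ \|z\|=1\right\}.$$
It satisfies $1\le\xi_E(\alpha)\le(1+\alpha)/(1-\alpha)$, and it equals $\xi$ in Hilbert spaces of dimension at least two.

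The first lemma is a standard consequence of [15, Lemma 2.5].

**Lemma 2.1.** *Let $a_n\ge0$, $0<b_n\to0$, $\sum b_n=\infty$, $\kappa>0$ and $C\ge0$. If $a_{n+1}\le(1-\kappa b_n+o(b_n))a_n+(C+o(1))b_n$, then $\limsup a_n\le C/\kappa$.*

We need the following elementary reformulation of the modulus.

**Lemma 2.2.** *$\xi_E(\alpha)$ is the supremum of $\|e-w\|/(1-j(w))$ over $e,w\in E$ and $j\in E^*$ with*
$$\|e\|=\|j\|=j(e)=1,\qquad\|w\|\le\alpha. \tag{2.1}$$

*Proof.* For $x,y,z$ as in the definition, write $x=z+\tau(z-y)$ with $\tau>0$, and let $j$ norm $z$. Then $\|x\|-1\ge\tau(1-j(y))$, which gives one inequality.

For the other, we may assume $\|w\|<\alpha$. For small $\tau>0$, put $e_\tau=(1-\tau)e+\tau w$ and $\rho=\|e_\tau\|<1$. The triple $(e/\rho,w/\rho,e_\tau/\rho)$ is admissible in the definition. Its quotient is $\tau\|e-w\|/(1-\rho)$, and $1-\rho\le\tau(1-j(w))$. □

Consequently, if $x\ne y$ and $j$ is as in (1.1), then
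$$\|By-Bx\|\le\xi_E(\alpha)\,j(By-Bx),\qquad j(Ay)\ge j(Ax)\ge-\|Ax\|. \tag{2.2}$$
To each triple (2.1) we associate the following self-maps of $E$:
$$Tx=(1+j(x))e,\qquad f(x)=j(x)w. \tag{2.3}$$
Here $T$ is nonexpansive and $f$ is an $\alpha$-contraction. Also $d(T)=1$, because $j(Tx-x)=1$ and $T0=e$.

**Proposition 2.3.** *In every Banach space $E$, the best constant in (1.3) is $\xi_E(\alpha)$. It cannot be lowered even for nonexpansive self-maps of balls.*

*Proof.* Let $s<t$, and suppose that $x=x_s$ and $y=x_t$ are distinct. Then $Bx=-\lambda Ax$ and $By=-\nu Ay$, where $\lambda=s/(1-s)<\nu=t/(1-t)$. By (2.2),
$$\nu\|Ay\|\le\lambda\|Ax\|+\xi_E(\alpha)\,j(\lambda Ax-\nu Ay)\le\big(\lambda+\xi_E(\alpha)(\nu-\lambda)\big)\|Ax\|\le\nu\,\xi_E(\alpha)\|Ax\|.$$

For the maps (2.3), put $m=j(w)$. Then $j(x_t)=t/((1-t)(1-m))$, and hence
$$Tx_t-x_t=(1-t)e+t\,\frac{e-w}{1-m}.$$
Take $s=0$, let $t\to1$, and apply Lemma 2.2. Truncating $j(x)$ to $[0,R]$ in (2.3) gives self-maps of the ball of radius $R+1$, with the same path as long as $j(x_t)\le R$. □

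**Lemma 2.4.** *Let the parameters be regular with index $\ell<\infty$. For the maps (2.3), with $m=j(w)$,*
$$Tz_n-z_n\longrightarrow e-\frac{w-me}{1-m+\ell}.$$

*Proof.* Put $r_n=j(z_n)$, $q_n=z_n-r_ne$ and $p_n=\theta_nr_n$. Then $Tz_n-z_n=e-q_n$, and
$$p_{n+1}=\frac{\theta_{n+1}}{\theta_n}\big[(1-(1-m)b_n)p_n+b_n\big],\qquad q_{n+1}=(1-h_n-b_n)q_n+h_np_n(w-me).$$
Let $p=1/(1-m+\ell)$. Lemma 2.1 applied to $|p_n-p|$ gives $p_n\to p$. Applied to $\|q_n-p(w-me)\|$, with $h_n$ in place of $b_n$, it gives $q_n\to p(w-me)$. □

The next lemma provides a second source of large residuals. The contraction sustains a rotation around the direction in which the iterates escape.

**Lemma 2.5.** *Let the parameters be arbitrary, let $0\le m<\alpha$, and put $\lambda=\sqrt{\alpha^2-m^2}$ and $g_n=h_n+b_n$. Define*
$$r_1=0,\qquad r_{n+1}=r_n+g_n-(1-m)b_nr_n. \tag{2.4}$$
*Suppose there are $\sigma>0$ and real numbers $\rho_n$ such that $\rho_n-r_n$ is bounded and $\rho_{n+1}-\rho_n\ge\sigma g_n$ for all $n\ge N$. Then Euclidean $\mathbb R^3$ satisfies $\Gamma_{\mathbb R^3}^2\ge1+\sigma^2\lambda^2\xi^2$.*

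*Proof.* On $\mathbb R\times\mathbb C$, for small $\omega>0$, let
$$T(r,y)=(r+1,(1+i\omega)y),\qquad f(r,y)=(mr+1,\ \alpha^2y+F(r)),$$
where $F$ will have Lipschitz constant at most $\lambda\sqrt\eta$. Then $T$ is an affine pseudocontraction with $d(T)=1$. The map $f$ is an $\alpha$-contraction, since the Cauchy–Schwarz inequality gives
$$\big(\alpha^2|y-y'|+\lambda\sqrt\eta\,|r-r'|\big)^2\le\alpha^2|y-y'|^2+\lambda^2|r-r'|^2.$$
Starting from $(0,y_1)$, the first coordinate obeys (2.4). The second obeys
$$y_{n+1}=\nu_ny_n+b_nF(r_n),\qquad\nu_n=1-\eta b_n+i\omega h_n.$$

Let $\varphi_n=\sum_{k<n}\arg\nu_k$. Since $0\le\arg\nu_n\le\omega\alpha_n\le\omega g_n$, there is an $(\omega/\sigma)$-Lipschitz function $\Phi:\mathbb R\to\mathbb R$ with $\Phi(\rho_n)=\varphi_n$ for $n\ge N$. For these $n$,
$$|\Phi(r_n)-\varphi_{n+1}|\le C\omega,\qquad C=1+\sigma^{-1}\sup_k|\rho_k-r_k|.$$
Take $C\omega<\pi/2$ and $F=(\lambda\sigma\sqrt\eta/\omega)e^{i\Phi}$. Put $a_n=\operatorname{Re}(e^{-i\varphi_n}y_n)$ and $a_*=\lambda\sigma\xi\cos(C\omega)/\omega$. Then
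$$a_{n+1}\ge|\nu_n|a_n+\eta b_na_*\quad(n\ge N),\qquad|\nu_n|\ge1-\eta b_n.$$
As no $\nu_n$ vanishes, we can choose $y_1$ so that $a_N\ge a_*$. Then $a_n\ge a_*$ for all $n\ge N$, and
$$\|Az_n\|^2=1+\omega^2|y_n|^2\ge1+\lambda^2\sigma^2\xi^2\cos^2(C\omega).$$
Let $\omega\to0$. □

The last two lemmas concern the continuous version of (1.2). Such equations are used for constant $f$ in [10], and the difference quotient argument in Lemma 2.7 is classical [3].

**Lemma 2.6.** *Let $E$ be a Hilbert space, $T$ a Lipschitz pseudocontraction, the parameters regular, and $t_{n+1}=t_n+h_n$. Let $z:[t_*,\infty)\to K$ have a Lipschitz derivative and satisfy $\dot z(t_n)=-G_nz(t_n)$ for large $n$. Then $\|z_n-z(t_n)\|\to0$.*

*Proof.* Expanding the square shows that $I-h_nG_n$ has Lipschitz constant at most $1-(1-\alpha)b_n+O(h_n^2)$. Also $z(t_{n+1})=(I-h_nG_n)z(t_n)+O(h_n^2)$. Since $h_n^2=o(b_n)$, Lemma 2.1 applies. □

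**Lemma 2.7.** *On an open interval, let $\theta>0$ be $C^1$, and let $z,W$ be locally Lipschitz curves in $\mathbb R^N$. Put $u=\dot z+\theta W$ and $V=\|\dot z\|$. Suppose that $\langle\Delta u,\Delta z\rangle\le0$ and $\|\Delta z-\Delta W\|\le\alpha\|\Delta z\|$ for all $t,t'$ outside a null set. Then, in the sense of distributions,*
$$(V^2)'+\theta\big(\|\dot W\|^2+\eta V^2\big)\le-2\dot\theta\,\langle W,\dot z\rangle. \tag{2.5}$$

*Proof.* Let $\delta_\tau$ denote the difference quotient with step $\tau$. The first hypothesis gives
$$(\|\delta_\tau z\|^2)'\le-2\langle\delta_\tau(\theta W),\delta_\tau z\rangle.$$
Let $\tau\to0$, using bounded convergence on compact intervals. The second hypothesis gives $2\langle\dot W,\dot z\rangle\ge\|\dot W\|^2+\eta V^2$ almost everywhere, and (2.5) follows. □

## 3. Main results

**Theorem 3.1.** *Let the parameters be regular with index $0$, as in Theorem 1.1. Then $\Gamma_E=\xi_E(\alpha)$ for every Banach space $E$.*

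*The bound $\limsup\|z_n-Tz_n\|\le\xi_E(\alpha)d(T)$ also holds for each uniformly continuous pseudocontraction whose modulus $\phi(r)=\sup\{\|Tx-Ty\|:\|x-y\|\le r\}$ satisfies $\phi(h_n)=o(\theta_n)$.*

*Proof.* Lemmas 2.2 and 2.4 give $\Gamma_E\ge\xi_E(\alpha)$. It remains to prove the second assertion, which covers Lipschitz maps because $h_n=o(\theta_n)$.

Put $k_n=(1-\alpha)b_n$. By (1.1),
$$(1+k_n)\|x-y\|\le\|x-y+h_n(G_nx-G_ny)\|\qquad(x,y\in K). \tag{3.1}$$
Define $w_1=z_1$ and $w_{n+1}+h_nG_nw_{n+1}=w_n$. This equation is solvable in $K$ by Theorem 1.2, applied with the contraction $(w_n+b_nf)/(1+b_n)$.

Let $x_0$ be the fixed point of $f$. By (3.1),
$$(1+k_n)\|w_{n+1}-x_0\|\le\|w_n-x_0\|+h_n\|Ax_0\|.$$
Multiplying by $\theta_{n+1}=\theta_n(1+o(b_n))$ and using Lemma 2.1, we see that $\theta_n\|w_n-x_0\|$ is bounded. Hence so is $\theta_n\|Bw_n\|$.

Put $v_n=G_nw_n$. For the pair $w_{n+1},w_n$, inequality (3.1) gives $(1+k_n)\|G_nw_{n+1}\|\le\|v_n\|$. Therefore
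$$\|v_{n+1}\|\le\frac{\|v_n\|}{1+k_n}+|\theta_{n+1}-\theta_n|\,\|Bw_{n+1}\|=\frac{\|v_n\|}{1+k_n}+o(b_n),$$
and $v_n\to0$.

Fix $x\in K$. If $w_n\ne x$, apply (2.2) with $y=w_n$. We obtain $\theta_nj(Bw_n)\le\|v_n\|+\|Ax\|$, and then
$$\|Aw_n\|\le\|v_n\|+\theta_n\|Bx\|+\xi_E(\alpha)\big(\|v_n\|+\|Ax\|+\theta_n\|Bx\|\big).$$
This also holds if $w_n=x$. Thus $\limsup\|Aw_n\|\le\xi_E(\alpha)d(T)$.

Finally, let $e_n=\|z_n-w_n\|$. For large $n$, the function $\Omega(r)=\phi(r)+3r$ is a modulus of continuity of $G_n$. Convexity of $K$ gives $\Omega(\lambda r)\le(1+\lambda)\Omega(r)$ for $\lambda>0$. Hence $\|G_nz_n\|\le\|v_n\|+\Omega(e_n)\le C(1+e_n)$. By (3.1),
$$(1+k_n)e_{n+1}\le e_n+h_n\|G_nz_{n+1}-G_nz_n\|\le e_n+C'(1+e_n)h_n\Omega(h_n).$$
Since $h_n\Omega(h_n)=o(b_n)$, Lemma 2.1 gives $e_n\to0$. Uniform continuity then gives $Az_n-Aw_n\to0$. □

**Theorem 3.2.** *Let $H$ be a Hilbert space of dimension at least three. For all sequences $\alpha_n,\mu_n\in(0,1)$,*
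$$\Gamma_H\ge\sqrt{(1+\xi)/2}.$$

*Proof.* Taking $K$ to be a subspace, we may work in $\mathbb R^3$. Put
$$s=1/\xi,\qquad m=1-s,\qquad\lambda=\sqrt{\alpha^2-m^2}=\sqrt{2s(1-s)},\qquad Y=\frac{\lambda}{2s}.$$
Then $1+Y^2=(1+\xi)/2$.

On a plane, consider $T(r,y)=(r+1,0)$, $f(r,y)=(mr+1,\lambda r)$ and $z_1=0$. Here $d(T)=1$, the first coordinate $r_n\ge0$ obeys (2.4), and
$$y_{n+1}=(1-g_n)y_n+\lambda b_nr_n\ge0,\qquad\|Az_n\|^2=1+y_n^2.$$
If $\limsup y_n\ge Y$, we are done.

Otherwise $0\le y_n\le Y$ for large $n$. Put $\rho_n=r_n+(s/\lambda)y_n$. Then $\rho_n-r_n$ is bounded, and for large $n$,
$$\rho_{n+1}-\rho_n=g_n\big(1-(s/\lambda)y_n\big)\ge g_n/2.$$
Lemma 2.5 with $\sigma=1/2$ gives $\Gamma_H^2\ge1+\lambda^2\xi^2/4=1+Y^2$. □

The next theorem shows that Theorem 3.2 has the right order in finite dimensions and that its dimension threshold is exact.

**Theorem 3.3.** *Let $t_n=(n+n_0)^{1/3}$, with $n_0$ so large that $t_1\ge\max\{3,\xi\}$. Put $h_n=t_{n+1}-t_n$ and $b_n=h_n\theta(t_n)$.*

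(a) *If $\theta(t)=1/(t\log t)$, then $\Gamma_{\mathbb R^2}=1$ for the Euclidean plane.*

(b) *If $\theta(t)=\xi/t$, then $\Gamma_{\mathbb R^N}\le(1+2^{-1/2})\sqrt\xi$ for every Euclidean space $\mathbb R^N$.*

*Proof.* We have $b_n\le h_n\le1/(3t_n^2)$. The parameters are regular, with index $\infty$ in (a) and $1/\xi$ in (b). Write $D=d(T)$, and let $z$ solve
$$\dot z=-Az-\theta(t)Bz,\qquad z(t_1)=z_1.$$
The vector field is Lipschitz and points into $K$, so the solution is global and stays in $K$ [6]. Put $W=Bz$, $V=\|\dot z\|$ and $u=-Az=\dot z+\theta W$.

For each $x\in K$, monotonicity of $A$ and $B$ gives $\|z-x\|'\le\|Ax\|+\theta\|Bx\|$. Hence
$$\|z(t)\|\le(D+o(1))t,\qquad\|W(t)\|\le(2D+o(1))t. \tag{3.2}$$
In both cases $t\theta$ is bounded, $|\dot\theta|\le2\theta/t$ and $\int^\infty\theta=\infty$. By Lemma 2.7,
$$(V^2)'\le\theta\big(-\eta V^2+(8D+o(1))V\big), \tag{3.3}$$
so $\limsup V\le8D/\eta$. It follows that $u$ is bounded and that $\dot z$ is Lipschitz. By Lemma 2.6, it suffices to bound $\limsup\|u(t)\|$. If $D=0$, then $V\to0$ and $\theta W\to0$, so $u\to0$. Assume from now on that $D>0$.

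*Proof of* (a). We first recall Pazy's minimum property [9], with a proof. Take the path $x_t$ of Theorem 1.2 for a constant contraction with value $x_0$. The vectors $a_t=-Ax_t=t^{-1}(1-t)(x_t-x_0)$ are bounded by (1.3). For $a=-Ax$, monotonicity gives
$$\langle a_t-a,\ a_t+t^{-1}(1-t)(x_0-x)\rangle\le0.$$
A cluster point $v$ of $a_t$ as $t\to1$ therefore satisfies $\langle a,v\rangle\ge\|v\|^2$ for all such $a$. Hence $\|v\|\le D$. Since $\|a_t\|\ge D$, we have $\|v\|=D$.

Here $\theta W\to0$, so $\langle\dot z,v\rangle\ge D^2-o(1)$. Together with (3.2), this gives $z(t)/t\to v$. Divide the inequality $\langle u(t)+Ax,z(t)-x\rangle\le0$ by $t$. We get $\limsup\langle u(t),v\rangle\le D\|Ax\|$ for every $x\in K$, and consequently $\langle\dot z,v\rangle\to D^2$.

In the plane, the component of $z$ orthogonal to $v$ is a real function, and it is $o(t)$. By the mean value theorem, its derivative is $o(1)$ at some $t'\in(t/2,t)$. Thus $V(t')\to D$ as $t\to\infty$. By (3.3),
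$$V(t)^2\le V(t')^2+C\int_{t/2}^t\theta=D^2+o(1).$$
Since $u-\dot z\to0$, this proves (a).

*Proof of* (b). Put $\gamma=\xi\eta=1/\xi<1$. Inequality (2.5) becomes
$$t(V^2)'+\xi\|\dot W\|^2+\gamma V^2\le2\langle\theta W,\dot z\rangle. \tag{3.4}$$

Let $\lambda_k\to\infty$ be any sequence. Extend $z$ and $W$ as constants to $[0,t_1]$, and rescale:
$$z^k(t)=z(\lambda_kt)/\lambda_k,\qquad W^k(t)=W(\lambda_kt)/\lambda_k\qquad(0\le t\le1).$$
These curves are uniformly Lipschitz. Since the dimension is finite, a subsequence converges uniformly to Lipschitz curves $\bar z,\bar W$ vanishing at $0$. Along it, $\dot z^k\to\dot{\bar z}$ weakly in $L^2$. On compact subintervals of $(0,1]$, the functions $u(\lambda_kt)$ converge weakly to $\bar u=\dot{\bar z}+\theta\bar W$. Also $\|\Delta\bar z-\Delta\bar W\|\le\alpha\|\Delta\bar z\|$.

Let $\Sigma$ be the part of $-A(K)$ in a ball of radius greater than $\sup\|u\|$. The function
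$$\Lambda(x)=\inf_{a\in\Sigma}\langle a,x\rangle$$
is Lipschitz and satisfies $\Lambda(x)\le D\|x\|$. For $a=-Ax\in\Sigma$, monotonicity gives
$$\langle u(\lambda_kt)-a,\ z^k(t)-x/\lambda_k\rangle\le0.$$
Passing to the limit for $a$ in a countable dense subset of $\Sigma$, we obtain $\langle\bar u,\bar z\rangle\le\Lambda(\bar z)$ almost everywhere. On the other hand, $\bar u$ lies in the closed convex hull of $\Sigma$ almost everywhere. So for almost every $t$,
$$\Lambda(x)\le\langle\bar u(t),x\rangle\ \text{ for all }x,\qquad\text{with equality at }x=\bar z(t).$$

This has two consequences. First, $\langle\Delta\bar u,\Delta\bar z\rangle\le0$, so (3.4) holds for $\bar z,\bar W$ and $\bar V=\|\dot{\bar z}\|$. Second, $\psi=\Lambda\circ\bar z$ satisfies $\dot\psi=\langle\bar u,\dot{\bar z}\rangle$ almost everywhere. Hence
$$I(t):=\int_0^t\langle\theta\bar W,\dot{\bar z}\rangle=\psi(t)-\int_0^t\bar V^2\le D\|\bar z(t)\|-\frac{\|\bar z(t)\|^2}{t}\le\frac{D^2t}{4}. \tag{3.5}$$

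By (3.4) for the limit curves, the function
$$t\bar V(t)^2+\int_0^t\big(\xi\|\dot{\bar W}\|^2+\bar V^2\big)-2\psi(t)$$
has nonpositive distributional derivative. It is $O(t)$, so it is nonpositive almost everywhere. Drop its first term and let $t\to1$. Jensen's inequality gives
$$\xi\|\bar W(1)\|^2\le2D\|\bar z(1)\|-\|\bar z(1)\|^2\le D^2.$$
Therefore
$$\lim_k\|\theta(\lambda_k)W(\lambda_k)\|=\xi\|\bar W(1)\|\le\sqrt\xi\,D. \tag{3.6}$$

Now multiply (3.4) for the original solution by $t^{\gamma-1}$, integrate over $[t_1,\lambda_k]$, and rescale:
$$V(\lambda_k)^2\le o(1)+2\int_{t_1/\lambda_k}^1t^{\gamma-1}\langle\theta W^k,\dot z^k\rangle\,dt.$$
The inner products are uniformly bounded, $t^{\gamma-1}$ is integrable, and $\theta W^k$ converges locally uniformly on $(0,1]$. We may therefore pass to the limit. Integration by parts and (3.5) give
$$\limsup_kV(\lambda_k)^2\le2I(1)+2(1-\gamma)\int_0^1t^{\gamma-2}I(t)\,dt\le\frac{D^2}{2\gamma}=\frac{\xi D^2}{2}.$$
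With (3.6), this shows $\limsup_k\|u(\lambda_k)\|\le(1+2^{-1/2})\sqrt\xi\,D$ along the subsequence. As $(\lambda_k)$ was arbitrary, (b) follows. □

Compactness entered the proof of (b) through the rescaled curves. The next theorem shows that it cannot be dispensed with.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that $\Gamma_H\ge c_0\xi$ for every infinite-dimensional Hilbert space $H$, every $\alpha\in(0,1)$ and all regular parameters.*

*Proof.* Let $\ell$ be the index. Let $M\ge2$ be an absolute constant, to be fixed in Case 3.

*Case 1: $\ell\le\eta$.* Apply Lemma 2.4 in a plane, with $e=(1,0)$ and $w=(\alpha^2,\alpha\sqrt\eta)$. It gives
$$\Gamma_H^2\ge1+\frac{\alpha^2\eta}{(\eta+\ell)^2}\ge1+\frac{\xi^2-1}{4}\ge\frac{\xi^2}{4}.$$

*Case 2: $\ell\ge M^{-2}$.* Take $m=0$ in (2.4), and put $p_n=\theta_nr_n$ and $\ell'=1/(2M^2)$. For large $n$,
$$(1+\ell'b_n)p_{n+1}\le(1-b_n)p_n+(1+\theta_n)b_n,$$
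so $\limsup p_n\le1/(1+\ell')$. Since $r_{n+1}-r_n\ge g_n(1-p_n)$, Lemma 2.5 applies with $\rho_n=r_n$ and $\sigma=1/(3M^2)$. It gives $\Gamma_H\ge\xi/(3M^2)$.

*Case 3: $\eta<\ell<M^{-2}$.* We prescribe an orbit and then construct a contraction that produces it. The orbit will keep entering new directions, and this will leave enough room in the Lipschitz inequality to sustain a fast rotation. That room is measured by
$$Q(z,W)=\alpha^2\|z\|^2-\|z-W\|^2=2\langle W,z\rangle-\|W\|^2-\eta\|z\|^2,$$
which is additive over orthogonal sums.

*Step 1: the moving component.* Put $\kappa=\ell^{-1/2}/M>1$. Let $X$ be the space of complex functions of $(x,k)\in(0,\infty)^2$ that are square integrable for $dx\,e^{-k}dk$, regarded as a real Hilbert space. Multiplication by $i\ell^{-1/2}e^{-x}$ is a bounded skew operator $S$ on $X$.

Fix a smooth function $\chi$ on $\mathbb R$ that is positive on $(-3,0)$ and zero elsewhere. For smooth $p$ supported in $[-3,0]$ and for $t\ge1$, define $[p](t)\in X$ by
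$$[p](t)(x,k)=p(\log t-x)\,t^{i\kappa k}.$$
Set $y(t)=t[\chi](t)$ and $\tilde\chi(s)=e^s\chi(s)$. Then
$$P(t):=Sy-\dot y=i\ell^{-1/2}[\tilde\chi]-i\kappa k[\chi]-[\chi+\chi']. \tag{3.7}$$
The curves $P$ and $\dot y$ are bounded, and their derivatives are $O(1/t)$.

Let $1\le t'<t$, and put $\Delta t=t-t'$, $\tau=\log(t/t')$ and $q=\min\{1,\kappa\tau\}$. Since $\kappa\ge1$,
$$\big\|p-e^{-\tau}e^{-i\kappa k\tau}p(\cdot-\tau)\big\|_{L^2(\mathbb R)}\le C_p(1+k)q.$$
Integrate the square against $e^{-k}dk$ and $k^2e^{-k}dk$, and use $1\le\kappa\le\ell^{-1/2}$ in (3.7). This gives a constant $C_1$, depending only on $\chi$, such that
$$\|\Delta y\|^2\le C_1t^2q^2,\qquad\|\Delta(\ell tP)\|^2\le C_1\ell t^2q^2. \tag{3.8}$$

Next, $tP=tSy-i\kappa ky-y+\partial_xy$. The vectors $S\Delta y$, $ik\Delta y$ and $\partial_x\Delta y$ are all orthogonal to $\Delta y$. For the last one, note that $\Delta y$ vanishes at $x=0$ and for large $x$. Hence
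$$\langle\Delta(tP),\Delta y\rangle=\Delta t\,\langle Sy(t'),y(t)\rangle-\|\Delta y\|^2.$$
Since $\int_0^\infty e^{-k}\sin(sk)\,dk=s/(1+s^2)$, we have
$$\langle Sy(t'),y(t)\rangle=t'M\kappa\,\frac{\kappa\tau}{1+\kappa^2\tau^2}\int_{\mathbb R}e^s\chi(s)\chi(s-\tau)\,ds\ \ge0.$$
For $\tau\le1$, the integral is bounded below by a positive constant, $t'\ge t/3$, and $\Delta t\ge t\tau/2$. So in this range
$$2\Delta t\,\langle Sy(t'),y(t)\rangle\ge C_2Mt^2q^2,$$
where $C_2>0$ depends only on $\chi$.

Fix $M\ge2$ with $C_2M\ge4C_1+1$. Using (3.8) and $\eta<\ell$, we obtain
$$Q(\Delta y,\Delta(\ell tP))\ge\begin{cases}\ell t^2q^2,&\tau\le1,\\-4C_1\ell t^2,&\tau>1.\end{cases} \tag{3.9}$$

*Step 2: adding a drift.* Let $\delta^2=1/(256C_1)$. In $\mathbb R\oplus X$, put
$$Z(t)=\big(t/2,\ \delta y(t)\big),\qquad W_0(t)=\ell t\,\big(1/2,\ \delta P(t)\big).$$
The first coordinate contributes $(2\ell-\ell^2-\eta)(\Delta t)^2/4\ge\ell(\Delta t)^2/8$ to $Q(\Delta Z,\Delta W_0)$.

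If $\tau\le1$ and $t\ge\kappa$, then $t\tau\ge\Delta t$ gives $tq\ge\kappa\min\{1,\Delta t\}$. By (3.9), the second coordinate then contributes at least $(\delta/M)^2\min\{1,\Delta t\}^2$. If $\tau>1$, then $\Delta t\ge t/2$, and it contributes at least $-\ell(\Delta t)^2/16$. Hence, for all $t>t'\ge t_*$ with $t_*$ sufficiently large,
$$Q(\Delta Z,\Delta W_0)\ge\frac{\ell(\Delta t)^2}{32}+\frac{\delta^2}{M^2}\min\{1,\Delta t\}^2. \tag{3.10}$$

Let $t_1=1$ and $t_{n+1}=t_n+h_n$. Let $\beta$ be the piecewise linear function with $\beta(t_n)=1/\theta_n$. By (1.4), $\beta'(t)\to\ell$. Put
$$W(t)=\beta(t)\big(1/2,\ \delta P(t)\big).$$
The derivative of $W-W_0$ tends to zero, and $Z,W_0$ are Lipschitz. Replacing $W_0$ by $W$ thus changes the left side of (3.10) by $o(1)(\Delta t)^2$ as $t_*\to\infty$. After increasing $t_*$,
$$Q(\Delta Z,\Delta W)\ge\frac{\delta^2}{M^2}\min\{1,\Delta t\}^2. \tag{3.11}$$

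*Step 3: adding a rotation.* Let $Y=\delta\xi/M$ and $\zeta(t)=(Y/2)e^{2it}$. Then
$$\eta|\Delta\zeta|^2=\frac{\delta^2}{M^2}\sin^2(\Delta t).$$
Identify a closed subspace $K$ of $H$ with $\mathbb R\oplus X\oplus\mathbb C$. For $t\ge t_*$, set
$$z(t)=(Z(t),\zeta(t)),\qquad f(z(t))=z(t)-(W(t),0).$$
By (3.11), $Q(\Delta z,(\Delta W,0))\ge0$, which says that $f$ is $\alpha$-Lipschitz on this curve. By the Kirszbraun–Valentine theorem [14], an $\alpha$-Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same constant. Extend $f$ to $K$ in this way, and define
$$T(r,y,\zeta)=\big(r+1,\ y+Sy,\ (1+2i)\zeta\big).$$
This is a Lipschitz affine pseudocontraction with $d(T)=1$.

By (3.7), for large $n$,
$$-G_nz(t_n)=(1,\delta Sy,2i\zeta)-(1/2,\delta P,0)=\dot z(t_n),$$
where the curves are evaluated at $t_n$. Since $\dot z$ is Lipschitz, Lemma 2.6 gives $\|z_n-z(t_n)\|\to0$. Consequently $\liminf\|Az_n\|\ge|2\zeta|=Y$.

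The three cases prove the theorem with $c_0=\min\{1/(3M^2),\delta/M\}$. □

**Corollary 3.5.** *As $\alpha\to1$, the infimum of $\Gamma_H$ over all parameters has order $(1-\alpha)^{-1/4}$ if $3\le\dim H<\infty$. If $\dim H=\infty$, the infimum over regular parameters has order $(1-\alpha)^{-1/2}$. The implied constants are absolute.*

*Proof.* Combine Theorems 3.1–3.4, noting that $\xi$ has order $(1-\alpha)^{-1/2}$. □

**Remarks 3.6.** (A) The parameters of Theorem 3.3 preserve convergence to the variational solution in $\mathbb R^N$. Suppose that the fixed point set $F(T)$ is nonempty, and let $p\in F(T)$ satisfy $\langle Bp,x-p\rangle\ge0$ for all $x\in F(T)$. The solution $z(t)$ used in the proof satisfies
$$\tfrac12(\|z-p\|^2)'\le-\theta\big((1-\alpha)\|z-p\|^2+\langle Bp,z-p\rangle\big),$$
so it is bounded. Since $d(T)=0$, we have $Az(t)\to0$, and all its cluster points lie in $F(T)$. Hence $\liminf\langle Bp,z-p\rangle\ge0$. The differential inequality then gives $z(t)\to p$, and Lemma 2.6 gives $z_n\to p$.

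(B) Let $\dim E\ge2$. It is shown in [1] that $\xi_E(\alpha)\ge\xi$, with equality only for inner product spaces. It is also shown there that $\xi_E(\alpha)<(1+\alpha)/(1-\alpha)$ exactly when $E$ is uniformly non-square. So under Udomene's conditions, Hilbert spaces are characterized by having the least $\Gamma_E$. His constant in (1.3) can be improved precisely in the uniformly non-square spaces.

(C) Regularity is used in the proof of Theorem 3.4, and we do not know whether it can be removed. For irregular parameters in infinite dimensions, we have proved only the bound of Theorem 3.2.

## References

[1] C. Benítez, K. Przesławski, and D. Yost, *A universal modulus for normed spaces*, Studia Mathematica **127** (1998), 21–46.

[2] M. Bravo, R. Cominetti, and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

[3] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

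[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, Journal of Mathematical Analysis and Applications **48** (1974), 114–126.

[5] T. Kato, *Nonlinear semigroups and evolution equations*, Journal of the Mathematical Society of Japan **19** (1967), 508–520.

[6] R. H. Martin Jr., *Differential equations on closed subsets of a Banach space*, Transactions of the American Mathematical Society **179** (1973), 399–414.

[7] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, Journal of Mathematical Analysis and Applications **241** (2000), 46–55.

[8] J. Park and E. K. Ryu, *Accelerated infeasibility detection of constrained optimization and fixed-point iterations*, International Conference on Machine Learning, 2023.

[9] A. Pazy, *Asymptotic behavior of contractions in Hilbert space*, Israel Journal of Mathematics **9** (1971), 235–240.

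[10] E. K. Ryu, K. Yuan, and W. Yin, *ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems*, arXiv:1905.10899.

[11] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM Journal on Optimization **27** (2017), 640–660.

[12] J. Schu, *Approximating fixed points of Lipschitzian pseudocontractive mappings*, Houston Journal of Mathematics **19** (1993), 107–115.

[13] A. Udomene, *Fixed point variational solutions for uniformly continuous pseudocontractions in Banach spaces*, Fixed Point Theory and Applications **2006**, Article ID 69758, 1–12.

[14] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, American Journal of Mathematics **67** (1945), 83–93.

[15] H.-K. Xu, *Iterative algorithms for nonlinear operators*, Journal of the London Mathematical Society (2) **66** (2002), 240–256.
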